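# Sequential FDR control when one data stream can anticipate another

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential step down procedures control the false discovery rate (FDR) for $J$ arbitrarily dependent data streams once their step values are divided by a factor of order $\log J$. With likelihood ratio statistics, no factor is needed if only simultaneous observations are dependent. We ask how far ahead one stream must see into another before the factor is needed. When no stream anticipates another by more than $\ell$ observations, we determine the smallest valid factor up to $o(\log J)$, uniformly in $\ell$. It reaches its value under arbitrary dependence abruptly, at $\ell\approx(\log\log J)/I_0$, where $I_0$ is a Kullback–Leibler number. For fixed $\ell$ it stays bounded if and only if the likelihood ratio is bounded away from zero. Otherwise, anticipation by a single observation can drive the FDR to 1 at any nominal level. Delaying the procedure's counters by $\ell$ observations removes the need for a correction.

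## 1 Introduction

Dependence between sequentially observed data streams is of two kinds. Observations taken at the same time may be dependent, or the past of one stream may carry information about the future of another. The second kind can arise when the same events reach different streams with different reporting delays.

Hankin and Bartroff (2024) allow both kinds without restriction. Building on Guo and Rao (2008), they control the FDR of the sequential step down procedure by dividing its step values by a constant $D$. For the Benjamini–Hochberg (BH) step values and $J$ streams, $D\sim\log J$. Their simulations have only the first kind of dependence, and there likelihood ratio statistics need no correction. This follows from the e-value argument of Wang and Ramdas (2022), as Wang, Dandapanthula and Ramdas (2025) made precise. So $D$ pays only for anticipation, and in this paper we ask how much anticipation it takes to make $D$ necessary.

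To our knowledge only the two extremes have been quantified. Wang et al. (2025) show that if one stream foretells the next observation of another, a stopped likelihood ratio can have mean $1.25$. Their remedies, the factor $\log J$ and the adjusters of Choe and Ramdas (2024), guard against unlimited foresight. De Heide (2026) shows that BH can exceed its level after global stopping. Tavyrikov, Goeman and de Heide (2025) and the preprint arXiv:2612.26661 study running maxima, where the analyst looks back and the data need not look ahead. For a single process, Ernst, Rogers and Zhou (2017) study the value of a fixed window of foresight in an asset-selling problem, and Balsubramani (2026) studies e-processes at arbitrary random times.

We add to this work in three ways. First, we find the smallest correction factor as a function of the length $\ell$ of the anticipation. Second, we show that the inflation also occurs at a fixed nominal level, where it can be total. Finally, we give a step down procedure that controls both the FDR and the false nondiscovery rate (FNR) for a given $\ell$ with no correction.

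Section 2 gives the set up, and Sections 3–5 state the results listed in Table 1. Section 6 applies them to Binomial and Poisson data, and Section 7 concludes. The Appendix contains the proofs.

**Table 1: Guide to the results**

| | Fixed $\ell$ | Growing $\ell$ |
|---|---|---|
| Smallest correction factor | Theorem 3.1, Corollary 3.1 | Corollary 3.1, Theorem 3.2 |
| FDR tending to 1 | Theorem 4.1(a) | Theorem 4.1(b) |
| Control with no correction | Theorem 5.1 | Theorem 5.1 |

## 2 Set up

### 2.1 Data Streams, Hypotheses, and Error Metrics

There are $J\ge2$ streams $X^{(j)}_1,X^{(j)}_2,\ldots$, and $\mathcal G_n$ is the $\sigma$-field generated by all of them up to time $n$. The null hypothesis $H^{(j)}$ says that stream $j$ is i.i.d. $P_0$. Let $m_0$ and $m_1$ be the numbers of true and false nulls. Let $R$, $V$ and $W$ count the rejections, false rejections and false acceptances. Then $\mathrm{FDR}=E[V/(R\vee1)]$ and $\mathrm{FNR}=E[W/((J-R)\vee1)]$.

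Fix a distribution $P_1\ne P_0$, equivalent to $P_0$, and put $\lambda=dP_1/dP_0$. We also write $P_i$ and $E_i$ for the law and expectation of a single i.i.d. $P_i$ stream. Define

$$I_0=-E_0\log\lambda,\qquad I_1=E_1\log\lambda,\qquad \rho=E_0\sqrt\lambda<1,\qquad \eta=\operatorname{ess\,inf}\lambda<1 .$$

We assume that $I_0$ and $I_1$ are finite, and write $C_J=\sum_{k\le J}1/k$.

### 2.2 Test Statistics and Critical Values

The statistic of a null stream is $\Lambda(n)=\log L(n)$, where $L(n)=\prod_{i\le n}\lambda(X_i)$. We omit the stream index when it is clear. As in the rejective set up of Hankin and Bartroff (2024, Section 4), the statistics of the false nulls are unrestricted adapted processes, except in Section 5.

For $\alpha\in(0,1)$ the critical values are

$$b_k=\log y_k,\qquad y_k=J/(\alpha k),\qquad k=1,\ldots,J .$$

Ville's inequality, $P_0(\sup_nL(n)\ge y)\le1/y$, shows that they implement the BH step values $\alpha k/J$.

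The *rejective step down procedure* keeps a count $r$ of its rejections. At each time it rejects the largest active statistic if that is at least $b_{r+1}$, updates $r$, and repeats until this fails. We take it to be untruncated.

Adapting a term of Blanchard and Roquain (2008), call a procedure *self-consistent* if each rejection time $\tau_j$ is a $(\mathcal G_n)$-stopping time and $\Lambda^{(j)}(\tau_j)\ge b_R$ for every rejected $j$. This covers the step down procedure, with or without truncation or early acceptance. It also covers the sequential BH procedure of Bartroff and Song (2020) with these critical values, and the stopped e-BH procedure.

### 2.3 The lead of a joint distribution

**Definition 2.1.** The streams have *lead $\ell$* if, for each true null $j$ and each $n\ge0$,

$$(X^{(j)}_m)_{m>n+\ell}\quad\text{is independent of}\quad \sigma\big(\mathcal G_n,\;X^{(j)}_1,\ldots,X^{(j)}_{n+\ell}\big).\tag{1}$$

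Lead $\infty$ means arbitrary dependence.

I.i.d. vectors with any copula have lead 0. If their coordinates are reported with fixed, unknown delays between 0 and $\ell$, the streams have lead $\ell$.

Let $D_\ell(J)$ be the supremum of $\mathrm{FDR}/\alpha$ for the rejective step down procedure, over all $\alpha$, all $m_0$ and all joint distributions with lead $\ell$. It is the smallest constant for which $\mathrm{FDR}\le D_\ell(J)\alpha$ always holds.

## 3 The smallest correction factor

The factor is governed by how well $\ell$ observations can show that a stream is null. For $\varepsilon\in(0,1)$ let

$$\Psi_\ell(\varepsilon)=\varepsilon^{-1}\max\{E_0\phi:\ \phi=\phi(X_1,\ldots,X_\ell)\in[0,1],\ E_1\phi=\varepsilon\}.$$

This is the power of the Neyman–Pearson test of $P_1$ against $P_0$, divided by its size. It is the $P_1$-average of $1/L(\ell)$ over the upper $\varepsilon$-tail of that variable, so it increases to $\eta^{-\ell}$ as $\varepsilon\downarrow0$.

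**Theorem 3.1.**

1. Under lead $\ell<\infty$, every self-consistent procedure satisfies
$$\mathrm{FDR}\le\frac{m_0}{J}\,\alpha\,\Psi_\ell\Big(\frac{1-\rho}{C_J}\Big).$$
2. Let $K=\lfloor(\log J)/(2\ell I_1)\rfloor$. As $J\to\infty$, uniformly in $1\le\ell<\infty$ and $\varepsilon\in(0,1)$,
$$D_\ell(J)\ge(1-o(1))(1-e^{-K\varepsilon})\Psi_\ell(\varepsilon).$$

The two bounds agree within a factor $O(\ell)$ whenever $K\ge1$. In the following cases they give the exact asymptotics.

**Corollary 3.1.** Let $J\to\infty$.

1. For fixed $\ell\ge1$, $D_\ell(J)\le\eta^{-\ell}$ and $D_\ell(J)\to\eta^{-\ell}\in(1,\infty]$.
2. Let $P_0=N(0,1)$ and $P_1=N(\mu,1)$ with $\mu>0$. For fixed $\ell\ge1$,
$$D_\ell(J)\sim\exp\{\mu\sqrt{2\ell\log\log J}-\mu^2\ell/2\}.$$
If instead $\mu^2\ell/2\sim c\log\log J$ with $c>0$, then
$$D_\ell(J)=(\log J)^{1-(1-\sqrt c)_+^2+o(1)}.$$

The next theorem locates the transition to arbitrary dependence in every model.

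**Theorem 3.2.** There is $\kappa=\kappa(P_0,P_1)>0$ such that $D_\infty(J)\sim\kappa\log J$. Moreover,

$$\sup_{0\le\ell<\infty}\left|\frac{D_\ell(J)}{D_\infty(J)}-P_0\Big(L(\ell)\le\frac1{\log J}\Big)\right|\to0\qquad\text{as }J\to\infty .$$

Thus, if $\ell\sim c(\log\log J)/I_0$, the ratio $D_\ell/D_\infty$ tends to 0 for $c<1$ and to 1 for $c>1$. A test at the boundary $b_1$ takes order $\log J$ observations under $P_1$. Foresight over a vanishing fraction of that time is therefore as harmful as foresight over the whole future.

## 4 Failure at a fixed nominal level

The lower bounds above use very small $\alpha$. The next result shows that the same phenomena occur at the levels one would actually use. For part (a), this cannot be done with independent null streams, for which the FDR is at most $\alpha+\alpha\log(1/\alpha)$ (Su, 2018).

**Theorem 4.1.** Suppose that either

- **(a)** $\eta=0$, $\ell=1$ and $\alpha\in(0,1)$ is fixed; or
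- **(b)** $\ell\ge c(\log\log J)/(I_0\wedge I_1)$ and $\alpha=(\log J)^{-\gamma}$, for constants $0<\gamma<c\le1$.

Then there are joint distributions with lead $\ell$ under which the FDR of the rejective step down procedure tends to 1 as $J\to\infty$.

There are also joint distributions with lead $\ell$, and with every stream i.i.d. $P_0$, such that

$$P\big(\text{for some $n$ and $k$, at least $k$ streams have }\Lambda^{(j)}(n)\ge b_k\big)\to1 .$$

So the rejective sequential BH procedure, and e-BH stopped at its first rejection, have FDR tending to 1 under the global null.

Theorems 3.1 and 4.1(a) give a dichotomy for fixed $\ell\ge1$. If $\eta>0$, dividing the level by $\eta^{-\ell}$ works for all $J$. If $\eta=0$, as for normal data, no positive nominal level works for all $J$.

## 5 A delayed procedure controlling type I and II error metrics

Here the false nulls are i.i.d. $P_1$ and also satisfy (1), for some $1\le\ell<\infty$. Fix $\beta\in(0,1)$ and let $a_k=\log(\beta k/J)$. Let $r(n)$ and $c(n)$ count the rejections and acceptances up to and including time $n$, both being zero for $n\le0$.

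At time $n$ the *Delayed Step Down Procedure* does the following.

1. It rejects each active $H^{(j)}$ with $\Lambda^{(j)}(n)\ge b_{r(n-\ell)+1}$.
2. It accepts each active $H^{(j)}$ with $\Lambda^{(j)}(n)\le a_{c(n-\ell)+1}$.

Zrnic, Ramdas and Jordan (2021) use the same idea, withholding credit for recent decisions, for online testing of locally dependent $p$-values.

**Theorem 5.1.** The delayed procedure satisfies $\mathrm{FDR}\le\alpha m_0/J$ and $\mathrm{FNR}\le\beta m_1/J$.

The FDR bound also holds for the rejective version, which omits step 2 and leaves the false nulls unrestricted. For that version the delay cannot be shortened. With a delay $1\le\ell'<\ell$, the worst-case $\mathrm{FDR}/\alpha$ has lower limit at least $\eta^{-(\ell-\ell')}>1$ as $J\to\infty$.

Each stream still stops no later than its own sequential probability ratio test with boundaries $a_1$ and $b_1$.

## 6 Application: Binomial and Poisson streams

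Hankin and Bartroff (2024) simulate Bernoulli streams with means $.05$ versus $.15$, and Poisson streams with means $1.5$ versus $2$. Their constant is $D=1.84$ for $J=10$. It is about $6.0$ for $J=1800$, the size of their pharmacovigilance example.

With the critical values of Section 2.2, Corollary 3.1 gives FDR correction factors valid for every $J$. These are $(19/17)^\ell$ for the Bernoulli streams and $e^{\ell/2}$ for the Poisson streams. At $J=1800$ they improve on $D$ for $\ell\le16$ and $\ell\le3$, respectively.

The bound $\eta^{-\ell}$ on its own is the device of allowing for the worst pending observations, which Henzi and Ziegel (2022) use for lagged forecasts. Corollary 3.1 shows that no smaller constant works for all $J$.

## 7 Conclusion

For likelihood ratio statistics, the logarithmic correction is a charge for anticipation. The whole charge is incurred at a lead of order $\log\log J$, and a matching delay avoids it.

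Two questions remain open. For normal data at a fixed target FDR, we have not found the exact growth of the required correction below the transition. Also, our step down lower bounds use unrestricted false nulls, so they do not apply to a procedure whose false nulls must follow $P_1$.

# Appendix

Throughout, $T=\log J$, $F_n=L(n+\ell)/L(n)$ and $\sigma_y=\inf\{n:L(n)\ge y\}$. Quantities evaluated at an infinite time are zero. Put $y_{J+1}=0$ and $w_k=y_k-y_{k+1}$. Let $u(y)$ be $y$ rounded down to the grid $\{y_k\}$. Then

$$u(y)=\sum_{k=1}^Jw_k\mathbf 1\{y\ge y_k\}\le y,\qquad \sum_{k=1}^J\frac{w_k}{y_k}=C_J ,\tag{2}$$

and $u(y)\ge y/(1+y/y_1)$ for $y\ge y_J$.

## A Proofs of Theorem 3.1 and Corollary 3.1

**Part 1.** If a self-consistent procedure rejects $H^{(j)}$, then $1/R=\alpha y_R/J\le\alpha u(L^{(j)}(\tau_j))/J$. Hence

$$\mathrm{FDR}\le\frac\alpha J\sum_{j\text{ null}}E\,u(L^{(j)}(\tau_j)).\tag{3}$$

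Fix a true null $j$ and write $\tau=\tau_j$. Let $\mathcal H_n=\sigma(\mathcal G_{n-\ell},X^{(j)}_1,\ldots,X^{(j)}_n)$, with $\mathcal G_n$ trivial for $n\le0$. By (1), $L$ is an $(\mathcal H_n)$-martingale. Also $\tau+\ell$ is an $(\mathcal H_n)$-stopping time, so

$$E\,L(\tau+\ell)\le1.\tag{4}$$

For any $M>0$, since $u(y)\le y$,

$$u(L(\tau))\le ML(\tau+\ell)+\sum_nu(L(n))(1-MF_n)_+ .\tag{5}$$

Markov's inequality for $\sqrt L$ shows that, given the past at $\sigma_y<\infty$, the event $L(\sigma_y+i)\ge y$ has probability at most $\rho^i\sqrt{L(\sigma_y)/y}\le\rho^iL(\sigma_y)/y$. Since $E_0L(\sigma_y)\le1$, we get $\sum_nP_0(L(n)\ge y)\le1/((1-\rho)y)$. By (2),

$$\sum_nE_0u(L(n))\le1/\varepsilon,\qquad\text{where }\varepsilon=(1-\rho)/C_J .$$

Now $F_n$ is independent of $L(n)$, so (4) and (5) give

$$E\,u(L(\tau))\le M+\varepsilon^{-1}E_0(1-ML(\ell))_+ .$$

Choose $M$ so that the Neyman–Pearson test $\phi$ with $E_1\phi=\varepsilon$ equals 1 on $\{L(\ell)<1/M\}$ and 0 on $\{L(\ell)>1/M\}$. Then $E_0(1-ML(\ell))_+=E_0\phi-M\varepsilon$, and the right side above equals $\Psi_\ell(\varepsilon)$. With (3), this proves Part 1.

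The lower bounds use false nulls that become significant on cue. This device appears in Guo and Rao (2008) and Su (2018), and in sequential form in arXiv:2612.26661.

**Lemma A.1.** Let $\alpha=J^{-2}$ and $m_1=\lceil J/T\rceil$. Let $\tau\le\infty$ be a random time for one $P_0$ stream such that $\{\tau=n\}$ is determined by $X_1,\ldots,X_{n+\ell}$ and independent randomization. Suppose that $L(\tau)\ge y_{m_1}$ when $\tau<\infty$. Then

$$D_\ell(J)\ge(1-o(1))E_0u(L(\tau)),$$

where the $o(1)$ depends only on $J$.

*Proof.* Take $m_0=J-m_1$ independent null streams, each with its own copy $\tau^{(j)}$ of $\tau$. Hold the false nulls' statistics at 0 until the first of these times, say $\tau^{(j)}$. At that time let $k-1$ of them jump to $b_1$, where $u(L^{(j)}(\tau^{(j)}))=y_k$. This joint distribution has lead $\ell$.

With probability at least $1-J\alpha$, independently of stream $j$, no other null stream ever reaches $y_J$. If this happens and $\tau^{(j)}<\infty$, the rejections are exactly $H^{(j)}$ and the $k-1$ false nulls, so $V/R=1/k=\alpha y_k/J$. These events are disjoint for different $j$. Therefore

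$$\mathrm{FDR}/\alpha\ge(m_0/J)(1-1/J)E_0u(L(\tau)).\qquad\square$$

**Part 2.** Assume $K\ge1$, and take $\alpha$ and $m_1$ as in the lemma. Let $n_i=\lceil2.25T/I_1\rceil+(i-1)\ell$, so that $n_K\le2.75T/I_1$. Apply the test attaining $\Psi_\ell(\varepsilon)$ to each of the disjoint windows $(n_i,n_i+\ell]$. Let $G$ be the index of the first window in which it rejects $P_1$. Set $\tau=n_G$ if $G\le K$ and $L(n_G)\ge y_{m_1}$, and $\tau=\infty$ otherwise.

Let $\mathcal E$ be the event that $2.2T\le\Lambda(n)\le2.8T$ for all $n$ with $2.25T/I_1\le n\le2.75T/I_1$. By the strong law, $P_1(\mathcal E)\to1$. On $\mathcal E$, for large $J$ and all $i\le K$, we have $L(n_i)\ge y_{m_1}$ and $u(L(n_i))/L(n_i)\ge1/(1+J^{-0.2})$.

The event $\{G\ge i\}$ depends only on data up to time $n_i$ and the randomization. Changing measure at $n_i$ gives

$$E_0u(L(\tau))=\varepsilon\Psi_\ell(\varepsilon)\sum_{i=1}^KE_1\Big[\frac{u(L(n_i))}{L(n_i)};\,G\ge i,\ L(n_i)\ge y_{m_1}\Big]\ge\frac{\varepsilon\Psi_\ell(\varepsilon)}{1+J^{-0.2}}E_1[Y;\mathcal E],$$

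where $Y=G\wedge K$.

Under $P_1$, $G$ is geometric with parameter $\varepsilon$, so $E_1Y\ge(1-e^{-K\varepsilon})/\varepsilon$. Also

$$E_1Y^2\le2\sum_{i,i'\ge0}P_1(Y>i+i')\le2(E_1Y)^2 .$$

By Cauchy–Schwarz, $E_1[Y;\mathcal E]\ge(1-\sqrt{2P_1(\mathcal E^c)})E_1Y$. Lemma A.1 completes the proof. $\square$

**Corollary 3.1.** For the first part, take $\varepsilon=T^{-1/2}$ in the lower bound.

In the normal model, $\Psi_\ell(\varepsilon)=\Phi(\mu\sqrt\ell-z)/\Phi(-z)$, where $\Phi(-z)=\varepsilon$. Take $\varepsilon=(\log T)^2/T$ in the lower bound, so that $K\varepsilon\to\infty$ whenever $\ell=O(\log T)$. For this $\varepsilon$, and for the one in the upper bound, $z=\sqrt{2\log T}+o(1)$.

For fixed $\ell$, Mills' ratio gives $\Psi_\ell(\varepsilon)\sim\exp(\mu\sqrt\ell\,z-\mu^2\ell/2)$. If $\mu\sqrt\ell\sim\sqrt{2c\log T}$, the numerator of $\Psi_\ell(\varepsilon)$ is $T^{-(1-\sqrt c)_+^2+o(1)}$ and the denominator is $T^{-1+o(1)}$. $\square$

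## B Proof of Theorem 3.2

Let $L^*=\sup_{n\ge0}L(n)$, and let $\nu$ be the first time at which it is attained. Put $p=P_0(L(\ell)\le1/T)$.

**Step 1: $E_0u(L^*)=\kappa T+o(T)$, uniformly in $\alpha$.** The event $\{\nu=n\}$ says that $n$ is a strict ascending ladder epoch and that $L$ never again exceeds $L(n)$. A change of measure therefore gives

$$E_0u(L^*)=P_0(L^*=1)\int u(e^x)e^{-x}\,U(dx),$$

where $U$ is the renewal measure of the ladder heights of $\Lambda$ under $P_1$. These have a finite mean $\bar h$, because $0<I_1<\infty$.

Blackwell's theorem says that $U((x,x+t])\to t/\bar h$ as $x\to\infty$, for all $t>0$, or for multiples of the span in the lattice case (Feller, 1971, Chapters XI–XII). It implies that $U((x,x+T])=T/\bar h+o(T)$ uniformly in $x\ge0$, and that unit intervals have bounded $U$-measure.

The integrand vanishes below $b_J$. It lies in $[1-e^{x-b_1},1]$ on $[b_J,b_1]$, an interval of length $T$, and it equals $e^{b_1-x}$ above $b_1$. The claim follows with $\kappa=P_0(L^*=1)/\bar h$, which is positive because $\Lambda(n)\to-\infty$ under $P_0$.

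**Step 2: the fall after the maximum.** Fix $c>0$ and let $M=cT$. We claim that, uniformly in $y>1$ and $\ell$, both

$$P_0(\exists n:L(n)\ge y,\ F_n\le1/M)\qquad\text{and}\qquad P_0(L^*\ge y,\ F_\nu\le1/M)$$

equal $pP_0(L^*\ge y)+o(1)/y$.

Given $\delta>0$, choose $s$ and then $C$ such that

$$P_0\big(\sup_{n>s}L(n)\ge\delta\big)\le\delta,\qquad P_0\big(\max_{i\le s}|\Lambda(i)|>C\big)\le\delta .$$

By Ville's inequality and the strong Markov property, all of the following hold on $\{\sigma_y<\infty\}$, outside an event of probability $4\delta/y$:

- $L(\sigma_y)\le y/\delta$;
- $L(n)<y$ for all $n>\sigma_y+s$;
- $\Lambda$ moves by at most $C$ during the $s$ steps after $\sigma_y$, and also during the $s$ steps after $\sigma_y+\ell$.

Then $|\log F_n-\log F_{\sigma_y}|\le2C$ for every $n$ with $L(n)\ge y$, including $n=\nu$.

Given $\sigma_y<\infty$, the variable $F_{\sigma_y}$ has the law of $L(\ell)$. So it remains to check that $\sup_\ell P_0(|\Lambda(\ell)+\log T|\le C')\to0$ for each fixed $C'$. This is clear for bounded $\ell$. For large $\ell$ it holds because $\sup_xP(|S_\ell-x|\le C')\to0$ for any nondegenerate random walk $S_\ell$ (Petrov, 1975, Chapter III). Since $\delta$ was arbitrary, the claim follows.

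**Step 3: upper bound.** For the rejection time $\tau$ of a true null,

$$u(L(\tau))\le ML(\tau+\ell)+\sum_kw_k\mathbf 1\{\exists n:L(n)\ge y_k,\ F_n\le1/M\}.$$

By (2)–(4) and Steps 1–2, $D_\ell(J)\le cT+p\kappa T+o(T)$. Here $c>0$ can be taken arbitrarily small.

**Step 4: lower bound.** Take $\alpha$ and $m_1$ as in Lemma A.1. Let $\tau$ be the first $n$ such that

$$L(n)\ge y_{m_1},\qquad F_n\le1/M,\qquad L(n)\ge L(n+i)\ \text{ for all }1\le i\le\ell .$$

On $\mathcal E'=\{L^*\ge y_{m_1},\ F_\nu\le1/M\}$, either $\tau=\nu$ or $\tau+\ell<\nu$. Since $u$ is constant above $y_1$,

$$u(L^*)\mathbf 1_{\mathcal E'}\le u(L(\tau))+u\Big(\sup_{n>\tau+\ell}L(n)\Big)\mathbf 1\{\tau<\infty,\ L(\tau)<y_1\}.$$

Condition on the data up to time $\tau+\ell$. By Ville's inequality and (2), on the event in the last indicator, the last term has conditional mean at most

$$C_JL(\tau+\ell)\le C_JL(\tau)/M\le2C_Ju(L(\tau))/M .$$

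Therefore

$$(1+2C_J/M)\,E_0u(L(\tau))\ge\sum_{k\le m_1}w_kP_0(L^*\ge y_k,\ F_\nu\le1/M)=p\kappa T+o(T).$$

The last equality uses Steps 1–2 and $\sum_{k>m_1}w_k/y_k=O(\log T)$. Now apply Lemma A.1 and take $c$ arbitrarily large.

Steps 3 and 4 give $D_\ell(J)=p\kappa T+o(T)$, uniformly in finite $\ell$. Finally, $D_\ell(J)\le D_\infty(J)\le\sup_\alpha E_0u(L^*)$ by (3), and $p\to1$ as $\ell\to\infty$. Hence $D_\infty(J)\sim\kappa T$. $\square$

## C Proof of Theorem 4.1

We build the null streams from *public* random variables, which they share, and independent private ones. Given the public variables, the null streams are independent copies of one another. We may take each observation to be the value of $\lambda$ itself, since $X$ can then be drawn privately given $\lambda(X)$.

Time is divided into phases. Call the construction *balanced* at the end of a phase if $E[L(n)\mid\text{public}]=1$ there. It is balanced at time 0. We alternate two types of phase, and both preserve balance:

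- A *rotation* concentrates a fixed fraction of this conditional mean near one value of $L$.
- A *lottery* occasionally multiplies the conditional mean by a large factor, for a short time.

Balance lets us repeat the lottery until it is won. Put $B=E_1|\log\lambda|<\infty$.

### C.1 Rotation phases

This phase is a randomly rotated form of the posterior matching scheme of Shayevitz and Feder (2011). Suppose it starts, balanced, at time $n_0$.

Then $Q=L(n_0)\cdot P(\cdot\mid\text{public past})$ is a probability measure. Let $f_0$ be the quantile function of $\Lambda(n_0)$ under $Q$. Splitting atoms with a private variable, give each stream a position $v_0\in[0,1)$ that is uniform under $Q$ and satisfies $\Lambda(n_0)=f_0(v_0)$.

Let $\chi$ be the quantile function of $\lambda$ under $P_0$. Then $g(v)=\int_0^v\chi$ is a homeomorphism of the circle $\mathbb R/\mathbb Z$. Draw independent public uniforms $U_1,\ldots,U_s$. At step $i$ the stream observes $\chi(v_{i-1}+U_i)$ and moves to $v_i=g(v_{i-1}+U_i)$. Because $U_i$ is fresh, each observation has the null law and is independent of everything at earlier times.

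The function $f=\log\chi\circ g^{-1}$ is nondecreasing on $(0,1)$ and has $\int|f|=B$. Since $g'=\chi$, repeated change of variables gives, for Borel sets $A$,

$$\Lambda(n_0+s)=f_0(v_0)+\sum_{i=1}^sf(v_i),\qquad E[L(n_0+s);\,v_s\in A\mid\text{public}]=|A|.\tag{6}$$

In particular, balance is preserved.

**Lemma C.1.** For each $\varepsilon\in(0,1)$ there are $\delta,C>0$ such that the following holds for large $J$. If $s=\lceil C\log T\rceil$ and $n_0+s\le\varepsilon T/(2B)$, then with probability at least $1-2\varepsilon$ there is $y\le\sqrt J$ with

$$y\,P(L(n_0+s)\ge y\mid\text{public})\ge\delta.\tag{7}$$

*Proof.* Let $A_s$ be a closed arc of length $8\delta$ in an independent uniform position. Put $A_{i-1}=g^{-1}(A_i)-U_i$ and $\omega_i=|A_i|$. Each $A_i$ is uniformly positioned given $\omega_s,\ldots,\omega_i$ and the public past. Hence $\omega_s,\omega_{s-1},\ldots,\omega_0$ is a martingale.

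The ratio $\omega_{i-1}/\omega_i$ is the average of $(g^{-1})'=e^{-f}$ over $A_i$. Moving averages converge in $L^1$ as the window shrinks, and $\int e^{-f/2}=\rho<1$. So there are $\bar\omega>0$ and $\theta<1$ such that

$$E[\sqrt{\omega_{i-1}}\mid\omega_s,\ldots,\omega_i]\le\theta\sqrt{\omega_i}\qquad\text{whenever }\omega_i\le\bar\omega .$$

The event $\mathcal O=\{\max_i\omega_i\le\bar\omega\}$ has probability at least $1-8\delta/\bar\omega$, and $E[\sqrt{\omega_i};\mathcal O]\le\theta^{s-i}\sqrt{8\delta}$. The same bound holds with $\mathcal O$ replaced by $\{\max_{i'\ge i}\omega_{i'}\le\bar\omega\}$.

Next, let $h$ be nondecreasing on $(0,1)$ with $\int|h|=B'$. Its oscillation on a uniformly positioned arc of length $\omega$ exceeds $a$ with probability at most

$$\inf_{t>0}\big(\omega+2B'/t+2t\omega/a\big)\le\big(1+4\sqrt{B'/a}\big)\sqrt\omega .$$

The three terms cover, in order, the arc containing 0, an endpoint having $|h|>t$, and Markov's inequality for the increment of $h$ truncated to $[-t,t]$.

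Apply this to $f$ on $A_i$ with $a=(s-i+2)^{-2}$, for $1\le i\le s$, and to $f_0$ on $A_0$ with $a=1$. Note that $E\int|f_0|=E_1|\Lambda(n_0)|\le n_0B\le T$. The oscillations then sum to at most 2, except with probability at most

$$\frac{8\delta}{\bar\omega}+\sqrt{8\delta}\sum_{m\ge0}\theta^m\big(1+4\sqrt B(m+2)\big)+\theta^s(1+4\sqrt T).$$

This is below $\varepsilon$ for small $\delta$, large $C$ and large $J$.

When the oscillations sum to at most 2, (6) shows that there is $y$ with $L(n_0+s)\in[y,e^2y]$ whenever $v_s\in A_s$. The second identity in (6) gives $8\delta\le e^2y\,P(L(n_0+s)\ge y\mid\text{public})$, which implies (7).

Finally, $\log y$ is at most the sum in (6) evaluated at the left endpoints of the arcs. Each endpoint is uniform, so this sum has mean absolute value at most $(n_0+s)B\le\varepsilon T/2$. Thus $y\le\sqrt J$, except with probability $\varepsilon$. $\square$

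### C.2 Lottery phases

A lottery of length $d$ consists of functions $1=\phi_0\ge\phi_1\ge\cdots\ge\phi_k\ge\phi_{k+1}=0$ of $d$ observations, and times $1\le t_1<\cdots<t_k\le d$. For $1\le i\le k$ we require:

- **(L1)** $E_1\phi_i=E_0\phi_i$.
- **(L2)** $\phi_i$ depends only on the first $t_i+\ell$ observations.
- **(L3)** Given the first $t_i-1$ observations, the $P_0$-conditional mean of $\phi_i$ is a constant multiple of that of $\phi_{i-1}$.

Draw a fresh public variable $\xi$ with $P(\xi=i)=E_0(\phi_i-\phi_{i+1})$. Given $\xi=i$, the null streams draw their next $d$ observations independently, with $P_0$-density proportional to $\phi_i-\phi_{i+1}$. Each stream's block is then i.i.d. $P_0$ and independent of all earlier phases. Balance is preserved by (L1).

To check (1), consider time $n$ within the block, and let $i$ be the number of the $t$'s that are at most $n$. By (L3), the law of a stream's first $n$ observations given $\xi$ depends only on $\xi\wedge i$. So, given $\xi\wedge i$, the other streams' first $n$ observations are independent of stream $j$'s block. By (L2), the law of $\xi\wedge i$ given that block depends only on its first $n+\ell$ entries. Hence (1) holds, even with $\xi\wedge i$ and all public variables of earlier phases added to $\mathcal G_n$.

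The lottery is *won* if $\xi=k$, which has probability $\pi=E_0\phi_k$. It has *prize* $M\ge1$ if there are $t\in[t_k,d]$ and $z\le J^{1/4}$ such that the likelihood ratio $L'(t)$ of the block's first $t$ observations satisfies

$$z\,P(L'(t)\ge z\mid\xi=k)\ge M.\tag{8}$$

**The lottery for (a).** Choose $a>1$ with $P_0(\lambda\ge a)>0$. Let $h$ be the $P_0$-density of $P_0(\cdot\mid\lambda\ge a)$, and let $\bar a=E_1h\ge a$.

Since $\eta=0$, we can mix the constant 1 with the density of $P_0(\cdot\mid\lambda<\bar a^{-i})$ to get a $P_0$-density $h_i$ with $E_1h_i=\bar a^{-i}$. It is bounded above and bounded away from zero. Take $d=k+1$, $t_i=i$ and

$$\phi_i=\pi_i\,h(x_1)\cdots h(x_i)\,h_i(x_{i+1}).$$

Choose the constants $\pi_i>0$ successively, small enough that $\phi_i\le\phi_{i-1}$. Conditions (L1)–(L3) hold with $\ell=1$, and (8) holds with $t=k$ and $z=M=a^k$. So any constant prize is available, with $\pi>0$ and $d$ independent of $J$.

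**The lottery for (b).** Let $I=I_0\wedge I_1$ and fix a small $\zeta>0$. Put

$$k=\lceil1/\zeta\rceil,\qquad m=\lfloor c(1-\zeta)(\log T)/(kI)\rfloor,\qquad p=e^{-(1-\zeta)mI}.$$

Then $(k+1)m\le\ell$.

Consider a pair $(x,x')$ of blocks of length $m$, with log likelihood ratios $\Lambda_x$ and $\Lambda_{x'}$. Let $P_{ii'}$ be the law under which $x$ is i.i.d. $P_i$ and, independently, $x'$ is i.i.d. $P_{i'}$. Define

$$A=\{|\Lambda_x-mI_1|\le\zeta mI,\ \ \Lambda_{x'}\le-(1-\zeta)mI\},\qquad S=\{\Lambda_x+\Lambda_{x'}>0\}.$$

By the law of large numbers, $P_{10}(A)\to1$, $P_{11}(S)\to1$ and $P_{00}(S)\to0$. Changing measure gives, for large $J$,

$$\tfrac12e^{-mI_1-\zeta mI}\le P_{00}(A)\le p,\qquad P_{11}(A)\le p .$$

Let $\psi=\frac12\mathbf 1_A+c_0\mathbf 1_{S^c}+c_1\mathbf 1_S$, with $c_0,c_1$ chosen so that $E_{00}\psi=E_{11}\psi=p$. The matrix of this linear system tends to the identity, and its right sides lie in $[p/2,p]$. Hence $c_0,c_1\in[0,2p]$ and $0\le\psi\le1$ for large $J$.

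Split $d=2km$ observations into $2k$ consecutive blocks, and pair block $i$ with block $k+i$. Let $\phi_i$ be the product of $\psi$ over the first $i$ pairs, and let $t_i=(i-1)m+1$. Condition (L1) holds by the choice of $\psi$, (L2) because $(k+1)m\le\ell$, and (L3) because distinct pairs are independent. Also $\pi=p^k\ge T^{-(1-\zeta)}$.

Given a win, the pairs are independent, and each lies in $A$ with probability at least $P_{00}(A)/(2p)$. So (8) holds with $t=km$, $z=e^{km(I_1-\zeta I)}=T^{O(1)}$ and

$$M=4^{-k}e^{(1-3\zeta)kmI}=T^{c(1-3\zeta)(1-\zeta)+o(1)}.$$

For small $\zeta$ this gives $\alpha M\to\infty$.

### C.3 Completing the proof

Fix $\varepsilon$, and take $\delta$ and $s$ from Lemma C.1. We may assume $\alpha\delta M\ge8$. Run $N=\lfloor\varepsilon T/(2B(s+d))\rfloor$ rounds, each a rotation followed by a lottery. Afterwards let the null streams continue independently. In both cases $N\pi\to\infty$.

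Call a round *ready* if (7) holds for some $y\le\sqrt J$ at the end of its rotation. By Markov's inequality, at least half the rounds are ready with probability at least $1-4\varepsilon$. Each $\xi$ is independent of everything before it. So the probability of having that many ready rounds and winning none of them is at most $(1-\pi)^{N/2}\to0$.

In the first ready round that is won, let $n^*$ be time $t$ of its lottery, and let $y^*=yz\le J^{3/4}$. By (7) and (8),

$$P(L(n^*)\ge y^*\mid\text{public})\ge\delta M/y^*.\tag{9}$$

Suppose $m_0\ge J/2$. Given the public variables, the number $N^*$ of null streams with $L(n^*)\ge y^*$ is binomial, with mean tending to infinity. Hence $N^*\ge J\delta M/(4y^*)$ with probability tending to 1.

Put $k^*=\lceil J/(\alpha y^*)\rceil\le2J/(\alpha y^*)$. By (9), $y^*\ge\delta M$, so $k^*\le J/2$. Thus, with probability at least $1-4\varepsilon-o(1)$, there are

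$$N^*\ge(\alpha\delta M/8)\,k^*\ge k^*$$

null streams with $\Lambda(n^*)\ge b_{k^*}$. Taking $m_0=J$ and letting $\varepsilon\downarrow0$ proves the second assertion of the theorem.

For the first assertion, take $m_0=\lceil J/2\rceil$. Hold the false nulls' statistics at 0, and let $k^*$ of them jump to $b_1$ at time $n^*$. Since $t\ge t_k$, this uses only public variables that Section C.2 allowed in $\mathcal G_{n^*}$, so the lead is still $\ell$.

The step down procedure rejects those $k^*$ false nulls and all $N^*$ of the true nulls, and it rejects no other false null. Therefore

$$\mathrm{FDR}\ge(1-4\varepsilon-o(1))\,\frac{\alpha\delta M}{8+\alpha\delta M}.$$

Here $\delta$ depends only on $\varepsilon$. The product $\alpha M$ is arbitrarily large in case (a) and tends to infinity in case (b). So the worst-case FDR tends to 1. $\square$

## D Proof of Theorem 5.1

The boundaries used at time $n$ are $\mathcal G_{n-\ell}$-measurable. So the termination time $\tau$ of stream $j$ is itself a stopping time for the filtration $(\mathcal H_n)$ of Appendix A. For a true null, this gives $E\,L(\tau)\le1$.

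If that null is rejected, then $R\ge r(\tau-\ell)+1$, and so $1/R\le\alpha L(\tau)/J$. Summing over the true nulls gives $\mathrm{FDR}\le\alpha m_0/J$. This argument uses neither step 2 nor the law of the false nulls.

For a false null, $1/L$ is an $(\mathcal H_n)$-martingale. If that null is accepted, then $1/(J-R)\le\beta/(JL(\tau))$. Summing over the false nulls gives the FNR bound.

For a delay $\ell'<\ell$, take the time $\tau$ from the proof of Theorem 3.1(2), with windows of length $\ell-\ell'$. In Lemma A.1, let the false nulls jump at time $\tau^{(j)}-\ell'$ instead of $\tau^{(j)}$. The jump looks only $\ell$ observations ahead, and it lowers the delayed boundary to $b_k$ by time $\tau^{(j)}$. The rest of that proof is unchanged. Taking $\varepsilon=T^{-1/2}$ gives the lower limit $\eta^{-(\ell-\ell')}$. $\square$
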